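# Invasion Is Undecidable in Cellular Games with Crossover

Claude

*Autonomous unpublished manuscript*

## Abstract

A *crossover game* is a cellular game on the integers whose strategies are strings of genes. Each cell plays a matrix game with its two neighbors. Its mean score, always strictly between 0 and 1, is its probability of living. A dead cell inherits each gene from its nearest living neighbor on the left or on the right, as decided by a fair coin. There is no mutation.

It is shown that no algorithm can decide, from the table of such a game, whether a single invading cell has positive probability of taking over the line. The number of genes is part of the input. The result holds even under the promise that otherwise the invader almost surely dies out, through the loss of one of its genes. Almost sure extinction in this sense is $\Pi^0_2$-complete.

It is also shown that, for one fixed crossover game, the probability of takeover from a given finite population cannot be approximated by any algorithm.

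The proofs use crossover. Nothing is claimed for games without it.

# 1. Introduction

A *cellular game* is a line of cells, each of which plays a game with its neighbors, lives or dies according to its score, and on dying is replaced by an offspring of the nearest survivors. The basic question about such a system is whether a new strategy can invade an established one. This paper treats that question for the following games.

**Definition 1.1.** A **crossover game** consists of:

1. A cell for each integer.
2. A finite number $k$ of **genes**. The strategy of cell $x$ is a string $g_x\in\{0,1\}^k$. The cell **carries** the genes whose entries are 1.
3. A **table** of rational numbers $0<G(g,h)<1$. In each generation the cells live independently, cell $x$ with probability
$$\tfrac12\big(G(g_x,g_{x-1})+G(g_x,g_{x+1})\big).$$
4. A replacement rule. Living cells are unchanged. A dead cell copies each entry of its strategy from the nearest living cell on its left or on its right. These choices are made by independent fair coins.

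This is the zero-depth model of Levine [15], with radius one and left/right symmetry, except that one of her simplifications is not made. Crossover, which she removed from the Arthur–Packard–Rogers model, is kept.

**Definition 1.2.** The strategy $1\ldots1$ is **black**, and $0\ldots0$ is **white**. A population is **finite** if all but finitely many cells are white. Black **takes over** if each cell is black from some generation on. Black **dies out** if some gene is **lost**, that is, carried by no cell. In that case no black cell can ever occur again.

Levine examined three natural reasons for expecting a strategy to resist invasion: it maximizes average viability, it defeats its rival, or it is a Nash equilibrium. She gave an example against each, and observed that no simple procedure predicts the outcome. Once crossover is allowed, there is no procedure at all.

**Theorem 1.3 (The Invasion Theorem).** *From any Turing machine $M$ one can compute a crossover game with the following properties.*

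1. *If $M$ halts on every input, then from every finite population black dies out with probability 1.*
2. *Otherwise, from a single black cell among white ones, black takes over with positive probability.*

Halting on every input is a $\Pi^0_2$-complete property. Dying out almost surely is a $\Pi^0_2$ property of the table, since the probability of dying out by a given generation can be computably approximated from below. Hence:

**Corollary 1.4.** *The set of crossover games in which a single black cell almost surely dies out is $\Pi^0_2$-complete. The set in which it takes over with positive probability is $\Sigma^0_2$-hard.*

Neither set is recursively enumerable. Thus neither outcome is characterized by the success of some finite test, such as an estimate for a sufficiently large block of cells. Nor does it help to fix the game.

**Theorem 1.5.** *There are one crossover game and a computable sequence of finite populations $P_n$ with the following property. If the $n$th Turing machine halts on empty input, black dies out from $P_n$ with probability greater than $0.99$. If not, black takes over with probability greater than $0.99$.*

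The closest earlier result is that of Grim [11], who showed that conquest is undecidable for a deterministic spatial Prisoner's Dilemma in two dimensions. Ibsen-Jensen, Chatterjee and Nowak [13] studied the probability of takeover for stochastic dynamics on finite graphs, where the problem is hard but decidable; see also [5]. Limits on prediction in nonspatial models of evolution appear in [7] and [12]. Undecidability is also known for constrained random walks [10], for Hawkes processes [2], and for cellular automata in the limit of vanishing noise [16].

Gács [9] showed that a one-dimensional automaton can compute under fixed noise. His rule is free to write any symbol, and it is not used here. In a crossover game a cell can only inherit what its neighbors have, and the table only sets the odds of living. In addition, Theorem 1.3 allows no prepared initial condition. Chance can turn one black cell into an arbitrarily complicated population, and every such population must be accounted for.

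The proof proceeds in the following manner.

First, every gene is given a small advantage, whose size depends on the other genes present. Each gene then tends to occupy an interval, and the ends of these intervals move at speeds determined by their order. Crossover lets these ends pass through each other. Chapter 2 controls their motion up to errors of about the square root of the elapsed time.

Next, three of the ends are made into a clock, which swings two groups of other ends through each other. At each passage the distances within one group determine those within the other. This evaluates one layer of a circuit. The exact speeds are unknown, but the output depends on them only through a common scale factor. That factor grows faster than the noise. This construction occupies Chapter 3.

Finally, if the machine simulated by the circuit halts, two ends appear in the wrong order. The hybrid between them is given a large advantage, and it destroys black. The theorems are proved in Chapter 4.

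Several ideas are borrowed. Computation by piecewise constant velocities goes back to [1] and [8], and making the errors of a stochastic computation summable is used in [18]. Ill-formed states are penalized in the manner of [3]. Lemma 2.3 is a relative of the interface tightness theorem of Cox and Durrett [6].

# 2. Borders

## 2.1 Introduction and Definitions

**Definition 2.1.** A **speed table** assigns a rational number $y(i,S)\in[-2,2]$ to each gene $i$ and each set $S$ of other genes. Distinct values differ by at least $10^{-21}$.

Put $W(g,h)=6+y(i,S)$ if $g$ carries exactly $S$ and $h$ carries exactly $S\cup\{i\}$. Put $W=0$ for all other pairs. The game $G^0$ has the table $1-\varepsilon-2\varepsilon sW$.

Thus cell $x$ dies with probability
$$q_x=\varepsilon\big(1+sW(g_x,g_{x-1})+sW(g_x,g_{x+1})\big)\in[\varepsilon,(1+16s)\varepsilon].$$

The positive rational $s$ is chosen small given $k$, and then $\varepsilon$ is chosen small given $k$ and $s$. All requirements on them below have thresholds computable from these data. Constants $C$ depend only on $k$, and constants $C_s$ only on $k$ and $s$. Constants in $O(\cdot)$ may depend on the whole game, but not on the population.

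The game is run with independent uniform variables, one for each cell and generation. A cell dies if its variable is below $q_x$, and is **vulnerable** if it is below $2\varepsilon$. Thus dead cells are vulnerable.

We use the following inequality [4]. For a martingale starting at 0, with increments $\xi_j$,
$$\mathbb E\Big(\sum\xi_j\Big)^4\le C\,\mathbb E\Big(\sum\mathbb E[\xi_j^2\mid\text{past}]\Big)^2+C\,\mathbb E\sum\xi_j^4.\tag{1}$$

**Definition 2.2.** A **border** of a gene is an edge between adjacent cells, exactly one of which carries it. A **domain** is the finite interval between consecutive borders of one gene. It is a **hole** if its cells do not carry that gene.

## 2.2 The Closing of Holes

Holes can be created when adjacent cells die together. We first show that they do not last.

**Lemma 2.3.** *Start $G^0$ with finitely many borders, and holes of total length $\ell$. Let $\tau$ be the first generation without holes. Then $\mathbb E(\varepsilon\tau)^4\le C_s(1+\ell)^4$.*

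*Proof.* Let $R=240k(k+1)$, and put
$$\phi(j)=(2R+1)^2-(2R+1-j)_+^2,\qquad \psi(d)=(R-d)_+^2/R,$$
$$H=\ell+\sum_{\text{domains}}\phi(\text{length})+40s\sum\psi(\text{distance}).$$
The last sum is over unordered pairs of borders of different genes. If there are $n$ holes, there are at most $2n+2k$ borders, and $n\le H\le C(1+\ell)$. Assume $n\ge1$.

Suppose cell $x$ dies and its neighbors live. If a gene is copied from the left, any border of that gene on the left of $x$ crosses $x$; similarly for the right. Coincident borders of one gene are then deleted. Deletion cannot increase $H$, since $\phi$ is subadditive and all terms are nonnegative.

Let $\Delta_x$ be the change in $H$ before deletion. We estimate $\sum_x(q_x/\varepsilon)\mathbb E\Delta_x$, regarding $q_x/\varepsilon$ as a rate.

1. Through $\ell$, a border of a hole contributes at most $-2s$ if no other border is within distance 1. Otherwise it contributes at most $8s$.
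2. The length of a domain rises and falls at rates within $Cs$ of 1. Through $\phi$, a domain of length at most $2R$ therefore contributes at most $-1$. Call such a domain *short*. Other domains contribute at most 0.
3. Up to errors $Cs$, the distance between borders of different genes goes from 0 to 1 at rate 1. It goes from 1 to 0 at rate $\frac12$, and from 1 to 2 at rate 1. Larger distances rise and fall at rate 1. Hence $\psi$ changes at rate at most $-\frac12$ at distances 0 and 1, at most $3/R$ at distances up to $R$, and 0 beyond.

A pair of borders of different genes within distance 1 thus contributes at most $-20s$. This pays for the excess of $10s$, in item 1, of each of its members.

Call a border *crowded* if an end of a short domain is within distance $R$. Each short domain crowds at most $C$ borders, whose positive contributions total at most $Cs$. These are paid for by item 2. An uncrowded border has at most one border of each gene within distance $R$. Therefore
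$$\sum_x(q_x/\varepsilon)\mathbb E\Delta_x\le-4sn+(2n+2k)k\,\frac{120s}R\le-3sn.$$

Now allow simultaneous deaths. Let $D$ count the cells in vulnerable runs that touch a border. Let $D'$ count those of them having another vulnerable cell within $10R$. Exploring outward from the borders dominates $D$ by a sum of $Cn$ independent geometric variables. We have
$$\mathbb ED^j\le C(\varepsilon n+(\varepsilon n)^j)\quad(1\le j\le4),\qquad \mathbb ED'\le C\varepsilon^2n.$$

Carry out first the deaths with no other vulnerable cell within $10R$. Their effects before deletion add. The remaining deaths raise $H$ by at most $CD'$, because each run that gains a gene is next to a surviving carrier. So the change in $H$ is at most a variable $\Delta$ with
$$|\Delta|\le CD,\qquad \mathbb E\Delta\le-3s\varepsilon n+C\varepsilon^2n\le-2s\varepsilon n.$$

Put $Y_t=H_t+s\varepsilon t+K_0$. Expanding $(Y+\Delta+s\varepsilon)^4$ and using $n\le Y$, we find that the expected change in $Y^4$ is at most
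$$\varepsilon nY^3(-4s+C/K_0+C\varepsilon).$$
This is negative for $K_0=C/s$ and small $\varepsilon$. Stopping at $\tau$ gives $\mathbb E(s\varepsilon\tau)^4\le(H_0+K_0)^4$. ∎

## 2.3 Border Motion

Let two strategies differing in one gene fill two half-lines, with the carrier on the left and $W=6+y$. The law of this *half-line process* depends on the speed table only through $y$. Its generations without holes form a renewal sequence. Define
$$v(y)=\frac2{\varepsilon s}\cdot\frac{\text{mean displacement of the border per renewal}}{\text{mean duration of a renewal}}.$$

**Definition 2.4.** A population is **plain** if each gene is carried by a nonempty finite interval of cells. There are then $2k$ borders $w$, with positions $X_w$. Borders at the same edge are ordered by any fixed rule.

For a border $w$ of gene $i$, let $S$ consist of the other genes whose borders enclose it. Its **nominal velocity** is $\pm(6+y(i,S))$, and its **true velocity** is $v_w=\pm v(y(i,S))$. The sign is plus for right borders and minus for left ones.

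A **step** from a plain population lasts until the first generation $\sigma\ge1$ without holes. Its **duration** is defined to be $h=(\varepsilon s/2)\,\mathbb E\sigma$.

A step ends in a plain population unless a gene is lost. Put $\rho(x)=(1+|x|)^{-2}$.

**Lemma 2.5.** *We have $|v(y)-6-y|\le C_s\varepsilon$. For a step from any plain population, the following hold.*

1. *$1\le\mathbb E\sigma\le2$. There is an integer variable $Z\ge0$, the **reach**, with $\mathbb EZ^4\le C\varepsilon$, such that $|\Delta X_w|\le Z$ and each gene changes only within distance $Z$ of its initial borders.*
2. *Any two borders end exactly one unit farther apart with probability at least $\varepsilon/5$.*
3. *$|\mathbb E\Delta X_w-hv_w|\le Cs\varepsilon\sum_{w'\ne w}\rho(X_w-X_{w'})$.*

*Proof.* Give each initial border an interval, at first of length zero. In each generation let it absorb the consecutive vulnerable cells at both its ends. Let $Z_t$ be the sum of the lengths after $t$ generations, and put $Z=Z_\sigma$. A gene changes only within the intervals of its borders. Thus displacements, and the total length of the holes, are bounded by $Z_t$.

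Let $\mathcal E$ be the event that, in the first generation, two adjacent cells are vulnerable and one of them is next to a border. Off $\mathcal E$ we have $\sigma=1$, and borders move as in the proof of Lemma 2.3. This defines their displacements even if their gene is lost. For a gene lost on $\mathcal E$, take the displacements to be zero.

Off $\mathcal E$ we also have $Z\le4k$, and $Z\neq0$ has probability at most $C\varepsilon$. On the other hand, $\mathbb E[(1+Z_1)^4;\mathcal E]\le C\varepsilon^2$. Lemma 2.3 bounds $\varepsilon\sigma$ in terms of $Z_1$. The increments of $Z_t$ have their first four moments at most $C\varepsilon$, so (1) bounds $Z$ in terms of $\varepsilon\sigma$. Together these give
$$\mathbb E[(1+Z+\varepsilon\sigma)^4;\mathcal E]\le C_s\varepsilon^2.\tag{2}$$

This proves item 1. It also shows that $\mathbb E\Delta X_w$ is within $C_s\varepsilon^2$ of half the difference of the death probabilities on the two sides of $w$. The same estimates for the half-line process give the bound on $v(y)$. Item 3 follows when another border is within distance 1 of $w$.

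Suppose the nearest other border is at distance $d\ge2$. Extend the strategies on the two sides of $w$ to half-lines, and run this process with the same random choices. Let $\sigma'$ be its first renewal at or after $\sigma$, and $\Delta'$ its displacement then. Wald's identity gives
$$\mathbb E[\Delta'-(\varepsilon s/2)v_w\sigma']=0.$$
By another use of Lemma 2.3, (2) also holds with $\sigma'$ and $Z_{\sigma'}$.

Now $(\Delta',\sigma')=(\Delta X_w,\sigma)$ off $\mathcal E$. The same is true if $Z<d-3$, for then the interval of $w$ stays more than three cells from the others. By (2), the remaining event changes the expectation by at most $C_s\varepsilon^2\rho(d)$. This proves item 3.

For item 2, let the cell just to the right of both borders die, with no other vulnerable cell near any border. With conditional probability at least $\frac14$, the border on the right crosses that cell and the other stays. ∎

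From now on, *time* means the sum of the durations of steps. Times are rounded to the ends of steps, which is harmless since $h\le\varepsilon s$. If a gene is lost, we restart from one black cell, solely so that the martingales below are always defined. Statements about positions refer to times before any loss.

Let $f$ be an even function with $f''=\rho$. Then $|f'|\le1$.

**Definition 2.6.** Form martingales by subtracting conditional means from the increments of every $X_w$ and every $f(X_w-X_{w'})$. The **noise** $N$ of a time interval is 1, plus the sum of the oscillations of these martingales on it, plus the largest reach of its steps.

By Doob's inequality, $\mathbb E(N-1)^2\le C\varepsilon n$ over $n$ steps. Apply Chebyshev's inequality at doubling times. This gives a constant $\Gamma$ such that, after any stopping time $t$ and for any $r\ge1$,
$$N[t,t+T]\le\Gamma\sqrt r\,(T/r)^{0.6}\quad\text{for all }T\ge r\tag{3}$$
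with conditional probability at least $0.999$. It also gives $N[0,T]=o(T)$ almost surely.

**Lemma 2.7.** *Consider a time interval of length $T$ and noise $N$.*

1. *The displacement of each border is within $CsT+2N$ of the integral of its nominal velocity.*
2. *Let $J$ be a set of borders whose nominal velocities are constant on the interval. Suppose that for each $w\in J$ and $w'\notin J$, either the difference of their nominal velocities keeps one strict sign, or their distance stays at least $\sqrt T$. Then each $w\in J$ moves by $v_wT+O(N)$.*

*Proof.* Put $L_{ww'}=\varepsilon\sum_{\text{steps}}\rho(X_w-X_{w'})$ and $L_w=\sum_{w'\neq w}L_{ww'}$. Lemma 2.5 gives
$$\Big|\Delta X_w-\int v_w\Big|\le N+CsL_w.\tag{4}$$

We bound $L$ by a discrete form of Tanaka's formula. Let $D=X_w-X_{w'}$. By convexity and Lemma 2.5(2), in one step
$$\mathbb E\Delta f(D)\ge-|\mathbb E\Delta D|+\varepsilon\rho(D)/40.$$
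Sum over the steps. The total change in $f(D)$ is at most the absolute total change in $D$, which is at most $\sum|\mathbb E\Delta D|+N$. Therefore
$$L_{ww'}\le C\Big(\int|v_w-v_{w'}|+s(L_w+L_{w'})+N\Big).\tag{5}$$
Sum (5) over all pairs. For small $s$ the middle terms can be absorbed on the left, so $\sum L_w\le C(T+N)$. With (4), this proves item 1.

If the difference of two nominal velocities keeps one strict sign, item 1 shows that $D$ spends time $O(N)$ at each integer. Then $L_{ww'}=O(N)$. If the distance stays at least $\sqrt T$, then $L_{ww'}=O(1)$.

The only remaining pairs involving $J$ lie within $J$ and have equal nominal velocities. They have equal true velocities, so the integral in (5) vanishes. Thus
$$\sum_JL_w\le Cs\sum_JL_w+O(N),$$
and (4) proves item 2. ∎

In particular, in $G^0$, almost surely either a gene is lost or all borders move outward with asymptotic speed greater than 3. In the latter case black takes over.

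# 3. Games That Compute

## 3.1 Counter Machines and Circuits

A counter machine has finitely many states and counters. According to its state, and to which counters are zero, it either halts, or changes state and adds $-1$, $0$ or $1$ to each counter. It never decreases a zero counter. It is **mortal** if it halts from every configuration. The next lemma is known [14]; its proof is recalled.

**Lemma 3.1.** *From a Turing machine $M$ one can compute a counter machine which is mortal exactly when $M$ halts on every input. From an input $x$ one can compute a configuration from which it halts exactly when $M$ halts on $x$.*

*Proof.* Replace $M$ by a counter program [17]. Add two counters $x$ and $n$, and repeat the following loop. Clear the work counters. Copy $x$ to the input counter and $n$ to a fuel counter. Run $M$, spending one unit of fuel per instruction, and halt if it halts. When the fuel is gone, increase $n$.

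From any configuration this machine halts or reaches the start of the loop. From there it halts exactly when $M$ halts on $x$. ∎

Our circuits act on nonnegative reals. Their gates are
$$x,\qquad (x-y)_+,\qquad\max(x,y),\qquad\min(x,y),\qquad\lambda x.$$
Each $\lambda$ is an unknown number in $[\frac32,3]$. Nevertheless, addition is exact. With $V=\lambda\lambda'\max(x,y)$,
$$x+y=\big(V-((V-x)_+-y)_+\big)_+.$$
The gates $\lambda x$ are used only in this way.

Fix a counter machine. Consider vectors $z$ with a *unit* coordinate $u$, an *alarm* coordinate $\alpha$, and one coordinate for each state and each counter. The **code** of a configuration has $u=1$ and $\alpha=0$. It has 1 for the current state, 0 for the other states, and the counter values in the remaining places.

For each state or counter coordinate $x$, compute
$$\operatorname{bit}(x)=\min(u,(4x-u)_+),\qquad \operatorname{amb}(x)=\min((8x-u)_+,(5u-8x)_+).$$
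The first is 0 for $x\le u/4$ and $u$ for $x\ge u/2$. The second is at least $u$ on $[u/4,u/2]$, and vanishes outside $(u/8,5u/8)$.

Any Boolean function of bits with values 0 and $u$ can be built from $\min$, $\max$ and $(u-\cdot)_+$. Compute in this way the next state and the counter instructions. Compute also a bit $\mathrm{bad}$, which says that the state bits do not name exactly one state, or that the machine halts.

Define $F(z)$ as follows. Copy $u$ and output the new state bits. Replace each counter $x$ by $(x+\text{increment bit}-\text{decrement bit})_+$. Let the new $\alpha$ be twice the maximum of $\mathrm{bad}$ and all the numbers $\operatorname{amb}(x)$. The map $F$ does not depend on the $\lambda$'s.

**Lemma 3.2.** *Let $z_n\ge0$ satisfy $\|z_{n+1}-F(z_n)\|_\infty\le\zeta2^{-n}$.*

1. *If the machine is mortal and $u_0>2\zeta$, then $u_n$ has a positive limit, and $\alpha_n\ge\frac32u_n$ infinitely often.*
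2. *Let $z_0$ be within $\zeta$ of the code of a configuration whose counters are at most $\nu$, and let $\zeta\le1/(100(1+\nu))$. Then $u_n\ge\frac34$ for all $n$. If the machine never halts from this configuration, $\alpha_n\le\frac14$ for all $n$. If it halts, $\alpha_n\ge\frac32u_n$ for some $n$.*

*Proof.* In item 1, $u_n$ has a positive limit because its changes total at most $2\zeta$. Suppose $\alpha_n<\frac32u_n$ for all large $n$. Then eventually no state or counter coordinate lies in $[u_n/4,u_n/2]$. All bits are then exact, $\mathrm{bad}=0$, and the states follow the instructions of the machine.

For a counter $x$, the ratio $\chi_n=x_n/u_n$ grows at most linearly. Hence $\chi_{n+1}=(\chi_n+\delta_n)_+$ up to summable errors, where $\delta_n$ is the instruction. Modulo 1, the ratio changes by summable amounts or is reset to 0. It therefore converges modulo 1.

Choose $\beta\in(\frac14,\frac12)$ different from the limit. For large $n$ the integer $\lceil\chi_n-\beta\rceil$ is zero exactly when the bit is zero, and it changes by $\delta_n$. This includes the case of truncation, when it goes from 1 to 0. These integers give an infinite run of the machine, a contradiction.

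In item 2, $|u_n-1|\le3\zeta$. We use induction until the machine halts. State coordinates are within $2\zeta$ of 0 or $u_n$, as appropriate. A counter coordinate differs from $u_n$ times its correct value by at most
$$(1+\nu)\zeta+\sum_{j\ge0}(\nu+j+2)\zeta2^{-j}\le0.07<u_n/8.$$
So all bits are correct, and all the numbers $\operatorname{amb}(x)$ vanish. The next alarm is within $\zeta$ of $2u_n$ if the machine halts, and within $\zeta$ of 0 otherwise. ∎

Insert copies so that the circuit for $F$ has layers $0,\ldots,2m$, each reading only the preceding one. The unit passes through copy gates only. Identify the output layer $2m$ with the input layer 0.

Each gate $j$ is given a weight $\omega_j(S)$, defined on sets $S$ of gates in layers of the opposite parity.

| Gate | $\omega_j(S)$ |
|---|---|
| $x$ | 1 if $x\in S$ |
| $(x-y)_+$ | 1 if $x\in S$ and $y\notin S$ |
| $\max(x,y)$ | 1 if $x\in S$ or $y\in S$ |
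| $\min(x,y)$ | 1 if $x\in S$ and $y\in S$ |
| $\lambda x$ | $\lambda$ if $x\in S$ |

In all other cases the weight is 0. For a real vector $d$, put
$$\Psi_j(d)=\int_{\mathbb R}\omega_j\big(\{i: x\text{ lies between }0\text{ and }d_i\}\big)\,dx.$$
For $d\ge0$ this is the value of the gate. In general $\Psi(d)=\Psi(d_+)+\Psi(d_-)$. Thus $\Psi$ is nonnegative, Lipschitz and positively homogeneous, and a copy gate returns an absolute value.

## 3.2 The Clock

The genes are $a$, $b$ and $c$, together with $a_j$ for each gate in an even layer and $b_j$ for each gate in an odd layer. Group $A$ consists of the **base** $a$ and its **satellites** $a_j$. Group $B$ is defined similarly. The **offset** of a satellite is its position minus that of its base.

Each right border is named after its gene. When all left borders lie to the left of all right borders, the set $S$ for a right border records which right borders lie to its right. A speed table can therefore be described in terms of their order.

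**Definition 3.3.** Put $\Lambda=10^{20}$, $\theta=2\Lambda/(2\Lambda+1)$ and $\eta=10^{-15}$. The velocities $y$ are as follows.

1. Border $a$ has velocity 0.
2. Border $b$ moves toward $c$ with speed 1.
3. Border $c$ has velocity $\theta$ if it is to the right of both $a$ and $b$, and $-\theta$ if it is to the left of both. Between them, it moves toward $a$ with speed 2.
4. A satellite $a_j$ is **receiving** if $c$ is on its right; otherwise its velocity is 0. A satellite $b_j$ is **receiving** if $c$ is on its left; otherwise its velocity is 1.
5. For a receiving satellite, put $p=0$ in group $A$ and $p=-1$ in group $B$.
   - If the whole other group is on its left, it is **returning**. Its velocity is $p\pm\frac12$, with the sign pointing toward its base.
   - Otherwise, let $S$ be the set of gates $i$ such that it lies between the other base and that base's satellite $i$. Its velocity is $p$, $p+1-\eta$ or $p+1-\eta/2$, according as $\omega_j(S)$ is $0$, $1$ or $\lambda$. In the last two cases it is **dragged**.

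A dragged satellite lies within the span of the other group, and moves away from its base at speed at most 1. *A satellite that is not dragged never has nominal velocity away from its base.* This is immediate unless $c$ lies between $b_j$ and $b$, and then both move toward $c$.

In this section and the next, the game is $G^0$. Positions are measured from $a$, and the common term 6 is omitted from velocities.

We work on intervals of length at most $2\Lambda^2r$ and noise at most $r^{2/3}$, with $r$ large and the left borders to the left of the right ones. The errors in Lemma 2.7(1) are then as small a multiple of $r$ as we please. The signs $\approx$ and $\lesssim$ allow for such errors.

The following rule is used often. Let $\xi$ be a difference of two positions, possibly minus a linear function of time.

- If its nominal velocity is at most 0 whenever $\xi>0$, then $\xi\lesssim\max(\xi(0),0)$.
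- If that velocity is bounded by a negative constant, then $\xi$ falls at nearly that rate until it is at most $O(N)$, and it stays so.

Both statements follow by applying Lemma 2.7(1) from the last moment at which $\xi\le0$, or from the start if there is none.

**Definition 3.4.** A **turn** at distance $r$ is a moment when $|b-a|=r$ and $|c-b|\le r^{3/4}$. It is a right or left turn according to the side of $a$ on which $b$ lies.

A plain population is **ready at scale $r$** if it is at a right turn at distance $r$, all offsets have size at most $r/100$, and all left borders lie at least $r$ to the left of all right borders.

**Lemma 3.5.** *Under the conventions above, after a turn at distance $r$, border $c$ passes $a$ at time $\approx r/2$ and $b$ passes $a$ at time $\approx r$. At time $\approx(\Lambda+1)r$ there is a turn on the other side, at distance $\approx\Lambda r$.*

*From any position with $\max(|b-a|,|c-a|)=r$, there is a turn at distance at least $r/2$ within time $5\Lambda r$.*

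*Proof.* If $c$ is to the right of $a$ and $b$, then $b$ gains on it at rate $1-\theta$, and reaches it at the point $c+2\Lambda(c-b)$. If $a<c<b$, then $c$ reaches $a$ after time $c/2$. Meanwhile $b$ moves left by $c/2$, and the mirror image of the first case follows. These cases and their mirror images cover all positions.

At each crossing, the relative velocity of the two borders has the same strict sign before and after. The crossing is therefore completed in time $O(N)$, and the calculation holds up to the permitted errors. Starting from $b=c=r$ gives the first statement. ∎

Next it is shown that the clock starts by itself and gathers its satellites.

**Lemma 3.6.** *From any finite population, almost surely either a gene is lost, or ready populations of arbitrarily large scale occur.*

*Proof.* Suppose no gene is lost. By Lemma 2.3 the population becomes plain. By Lemma 2.7, at all large times $t$ the left borders are at least $6t$ to the left of the right ones.

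Fix a large $r_0$. By Lemma 2.5(2), $|b-a|\ge r_0$ at arbitrarily late times. By Lévy's zero-one law, (3) holds with $r=r_0$ after arbitrarily late such times. Lemma 3.5 then applies forever. The distances $r_n$ of successive turns grow by factors $\approx\Lambda$, and their times are eventually at most $1.1r_n$.

Offsets grow at nominal speed at most 1. So at a late left turn, at distance $r$, all offsets have size at most $2r$. All right borders are then within $3r$ of $a$. Measure time from this turn.

Until the next turn, $c\gtrsim\theta t-r$. A member of $B$ to the left of $c$ has velocity 1, so all members of $B$ are $\gtrsim\theta t-3r$. All members of $A$ are $\lesssim3r+(1-\eta/2)t$. Since $\theta-1+\eta/2>\eta/4$, the spans of the groups are disjoint after time $25r/\eta$, and dragging stops.

At the next turn the sizes of the offsets are therefore $\lesssim2r+25r/\eta<\Lambda r/200$. That population is ready. ∎

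## 3.3 One Cycle

**Definition 3.7.** Let $a_u$ and $a_\alpha$ be the satellites for the unit and the alarm in layer 0. A **spoiler** is a strategy that carries $b$ and $a_\alpha$, but neither $c$ nor $a_u$.

**Lemma 3.8.** *There are a constant $K>10^{29}$ and fixed values of the $\lambda$'s for which the following holds. Let the population be ready at time 0 at a large scale $r$, and let $N[0,2\Lambda^2r]\le r^{2/3}$. Let $d$ be the offsets of $A$ at a time $t_1\le r/10$, and put $N=N[t_1,2\Lambda^2r]$.*

*Then no gene is lost, and by time $2\Lambda^2r$ the population is ready at a scale $\approx\Lambda^2r$. The offsets of $A$ are then*
$$d'=K\,\Psi(\Psi(d))+O(N).\tag{6}$$

*If $d_\alpha-d_u$ exceeds a suitable constant multiple of $N$, a spoiler appears during this cycle. If $t_1=0$ and $d_u-d_\alpha$ exceeds such a multiple, none appears on the right side of the population.*

*Proof.* Left and right borders move apart at speed at least 7, up to the noise. So no gene is lost, and the final separation is as required. The left borders also satisfy the hypothesis on outside borders in each use of Lemma 2.7(2). The cycle has four stages.

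*1. Approach.* Until the left turn, group $A$ has nominal velocity 0. Borders of $B$, and $c$, are far from it at first, and afterwards have negative velocities. Thus its offsets stay $d+O(N)$.

By time $r/10$, border $c$ is to the left of all of $B$, whose satellites are then returning. By time $r/5$ they are within $O(N)$ of $b$. They remain so until the groups meet.

*2. Passage.* When the groups meet, all of $B$ is within $O(N)$ of the right end of $A$. Every member of $B$ moves left relative to every member of $A$, at nominal speed at least $\eta/2$. The passage therefore takes less than $r/\eta$, during which $c$ stays at least $r/3$ from both groups.

For each member of $A$ and each member of $B$, all changes in their order fall within one time interval of length $O(N)$. Remove these boundedly many intervals. On each remaining interval no satellite is returning, and all nominal velocities in the two groups are constant. Lemma 2.7(2) applies there. Displacements on the removed intervals are $O(N)$.

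Relative to the group being crossed, the true speeds of receiving borders are
$$w_0=v(p+1)-v(p),\quad w_1=v(p+1)-v(p+1-\eta),\quad w_2=v(p+1)-v(p+1-\eta/2).$$
A satellite crossing a stretch of length $\ell$ at speed $w_i$ falls behind its base by $\ell K_i$, where $K_i=w_0/w_i-1$. For small $\varepsilon$, $K_1$ is close to $1/\eta-1$ and $\lambda=K_2/K_1$ is close to 2. Summing over the stretches, the offset of $b_j$ becomes
$$K_1\Psi_j(d)+O(N).$$

*3. Left turn.* Group $B$ now has velocity $-1$ and $c$ has velocity $-\theta$. The offsets are preserved up to $O(N)$ until some member of $B$ reaches $c$. Since they are at least $-O(N)$, border $b$ passes $c$ within a further time $O(N)$.

Then $c$ has velocity 2. Each satellite changes velocity from $-1$ to $1$ as $c$ passes it. Removing intervals of length $O(N)$ as before, we find that every offset is multiplied, up to $O(N)$, by
$$\mu=\frac{v(2)-v(1)}{v(2)-v(-1)},$$
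which is close to $\frac13$.

*4. Return.* The distance of this turn is $r_1\approx\Lambda r$, and all offsets are smaller than $r_1/100$. Border $c$ passes all of $A$ by time $0.6r_1$ after the turn. By time $0.7r_1$ the satellites of $A$ are within $O(N)$ of $a$. Meanwhile $B$ has velocity 1 and keeps its offsets.

Stage 2 now applies with the groups exchanged. It produces constants $K_1'$ and $\lambda'$ with the same estimates. Afterwards $A$ is at rest until the right turn, while $B$ and $c$ are moving away from it or are far from it. This gives (6), with $K=\mu K_1K_1'>10^{29}$.

The satellites of $B$ are not dragged again. At the right turn all offsets have size at most $10^{31}r$, so the population is ready.

Finally, a spoiler at a cell $x$ on the right side requires
$$c-N\le x\le b+N,\qquad a_u-N\le x\le a_\alpha+N.$$
After the left turn, the first condition holds only when $b$ and $c$ are close, and they are then far from $A$. Before it, the second requires $d_u-d_\alpha\le O(N)$.

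Conversely, at time $3r/4$ all of $A$ lies between $c$ and $b$. If $d_\alpha-d_u$ exceeds a large multiple of $N$, the cells between $a_u$ and $a_\alpha$ are then spoilers. ∎

In an arbitrary population the unit may be too small to stand out from the noise. The noise itself repairs this.

**Lemma 3.9.** *For each $Q$ there is $\pi>0$ with the following property. From a ready population of sufficiently large scale $r$, there is a stopping time $t_1\le r/10$ such that, with probability at least $\pi$,*
$$N[0,t_1]\le r^{2/3}/2\qquad\text{and}\qquad|d_u(t_1)|\ge Q\sqrt r.$$

*Proof.* Let $t_1$ be the end of $\ell$ blocks of $n=\lfloor r/(10\ell\varepsilon s)\rfloor$ steps each. The bound on $N[0,t_1]$ has probability tending to 1 as $r$ grows. When it holds, group $A$ has nominal velocity 0 and stays at least $r/2$ from all other borders.

For a block with noise $N'$, summing (5) over pairs in $A$ then gives $\sum_AL_w\le CN'$. By Lemma 2.5(3), the change in $d_u$ over the block is within $CsN'$ of its martingale part $\xi$.

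Given any past, $\xi$ has mean 0. Its variance is at least $\varepsilon n/C$ by Lemma 2.5(2), and its fourth moment is at most $C(\varepsilon n)^2$ by (1). Hölder's inequality gives $\mathbb E\xi_+=\mathbb E\xi_-\ge\sqrt{\varepsilon n}/C$. By the Paley–Zygmund inequality, each of $\xi$ and $-\xi$ exceeds $\sqrt{\varepsilon n}/C$ with probability at least $1/C$. The quantity $CsN'$ exceeds half this size with probability at most $Cs^2$.

Take the direction given by the sign of $d_u(0)$. With probability at least $C^{-\ell}-o(1)$, every block moves $d_u$ in that direction by at least $\sqrt{\varepsilon n}/C$. The total is at least $\sqrt{\ell r}/C$. It remains to choose $\ell$ large. ∎

# 4. The Invasion Theorem

The game $G$ is obtained from $G^0$ by one change:
$$G(g,h)=1-\varepsilon^2\quad\text{whenever $g$ is a spoiler.}$$
Run with the same random choices, $G$ and $G^0$ agree until a spoiler first appears.

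**Lemma 4.1.** *In $G$, from any finite population containing a spoiler, gene $c$ is lost with probability at least $0.999$.*

*Proof.* In this proof speeds are measured per generation. We follow an interval of spoilers, starting with one cell. Dead cells between two living spoilers become spoilers.

If an end cell dies, let that end retreat to the nearest living cell of the interval. If the whole interval dies, regard both ends as having retreated through it. A retreat of at least $j$ has probability at most $\varepsilon^{2j}$.

If an end cell lives and its outer neighbor is a spoiler in the next generation, let that end advance by one. This has probability at least $\varepsilon/17$. Indeed, a neighbor that is already a spoiler almost always lives. Any other neighbor dies with probability at least $\varepsilon$, and copies the four relevant entries with probability $\frac1{16}$.

It follows that $100\varepsilon$, raised to the outward displacement of an end, is a supermartingale. So with probability at least $1-200\varepsilon$ neither end ever retreats past the starting cell. By the strong law for martingales, both then advance with asymptotic speed at least $\varepsilon/20$.

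The rightmost carrier of $c$ is not a spoiler. Its position falls by at least one with probability at least $\varepsilon/2-C\varepsilon^2$. It rises by one with probability at most $(1+16s)\varepsilon/2$, and by $j\ge2$ with probability at most $(2\varepsilon)^j$. Its asymptotic outward speed is thus at most $9s\varepsilon<\varepsilon/20$. The same holds on the left.

If $c$ were never lost, the interval of spoilers would eventually contain all its carriers. This is impossible. ∎

We can now prove the two theorems together.

*Proof of Theorems 1.3 and 1.5.* Construct $G$ from the counter machine of Lemma 3.1.

**Repeated cycles.** Run $G^0$ from a ready population of large scale $r$. Suppose that $N[0,t_1]\le r^{2/3}/2$ for some $t_1\le r/10$, and that (3) holds from $t_1$ on.

Then Lemma 3.8 applies forever. Indeed, the scales $r_n$ grow by factors between $\Lambda^2/2$ and $2\Lambda^2$, and the interval needed for cycle $n$ ends before $3\Lambda^2r_n$. By (3), its noise $N_n$ after $t_1$ satisfies
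$$N_n\le r_n^{2/3}/2,\qquad N_n=O\big(\sqrt r\,(2\cdot10^{24})^n\big).$$
Since $K>10^{29}$,
$$N_n/K^n=O(\sqrt r\,10^{-4n}).\tag{7}$$

Let $d^n$ be the offsets of $A$ at the start of cycle $n$, with $d^0$ taken at $t_1$. Each cycle advances the data by two layers. Let $z_n$ be the positive part of the layer 0 coordinates of $d^{mn}/K^{mn}$. By (6), (7) and the properties of $\Psi$,
$$\|z_{n+1}-F(z_n)\|_\infty=O(\sqrt r\,2^{-n})\quad(n\ge1),\qquad u_1=|d^0_u|+O(\sqrt r).\tag{8}$$
The first estimate holds also for $n=0$ if $d^0\ge0$. It holds likewise along the cycles $i,i+m,i+2m,\ldots$, for each $i<m$.

**A mortal machine.** Choose $Q$ much larger than the constants in (8). Apply Lemma 3.9, and then (3) at time $t_1$. With probability at least $0.999\pi$, the sequence $z_1,z_2,\ldots$ satisfies the hypotheses of Lemma 3.2(1).

On that event, $\alpha_n-u_n$ exceeds a fixed positive number infinitely often. By (7) and Lemma 3.8, a spoiler appears.

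This probability bound is uniform over ready populations of large scale. By Lemma 3.6 and Lévy's zero-one law, from any finite population in $G^0$, almost surely a gene is lost or a spoiler appears. The same is therefore true in $G$.

By Lemma 4.1, black dies out in $G$ with probability at least $0.999$, from every finite population. Populations stay finite, so another use of Lévy's law raises this probability to 1. This proves Theorem 1.3(1).

**A prepared population.** Now let the machine be arbitrary, and take a configuration whose counters are at most $\nu$. Evaluate the circuit on its code, with every $\lambda$ equal to 2. The gate values are nonnegative integers of size $O(1+\nu)$.

Let $U=C_1^2(1+\nu)^4$, where $C_1$ is a large integer depending only on the game, and put $r=U^{3/2}$. Place border $a$ just beyond cell $r$. Place $b$, $c$ and all the $b_j$ just beyond cell $2r$. Give $a_j$ an offset of $U$ times its gate value. Reflect in the origin to obtain the left borders.

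This population is ready on both sides. With probability at least $0.999$, (3) holds from $t_1=0$. Assume that it does.

Divide the sequences in (8) by $U$. The error bounds become $O(U^{-1/4}2^{-n})$, which is small enough for Lemma 3.2(2). The sequence with $i=0$ starts at the chosen code. Each other sequence starts within $O(U^{-1/4})$ of its image under $F$, because the output of the circuit does not depend on the $\lambda$'s.

If the machine halts from this configuration, the sequence with $i=0$ raises the alarm and a spoiler appears. By Lemma 4.1, black dies out in $G$ with probability at least $0.999^2>0.99$.

If the machine never halts, Lemma 3.2(2) applies to all $m$ sequences. Thus $d^n_u-d^n_\alpha\ge UK^n/2$ in every cycle. By (7) and Lemma 3.8, no spoiler ever appears on the right side. The mirror argument applies on the left, on the same event (3).

Hence $G$ agrees with $G^0$ forever, and no gene is lost. The borders move outward at positive speed, and the reaches are $o(t)$. So black takes over with probability at least $0.999$.

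Taking $M$ to be a universal machine now proves Theorem 1.5.

**A single cell.** Suppose $M$ fails to halt on some input, and form the prepared population for the corresponding configuration. It can be reached from one black cell at the origin by extending the interval of one gene by one cell at a time.

For each extension, let the cell to be added die while all other cells in a large window live. Let it copy the gene in question from the inner side, and each other entry from a neighbor that agrees with its present value. Such a neighbor exists, because every gene occupies an interval containing the origin.

These finitely many extensions have positive probability. This proves Theorem 1.3(2). ∎

Two limits of these results should be noted. First, they concern the fate of the invading strategy. When black dies out, hybrids may persist, so white need not recover the line.

Second, the construction stores information in the order of many borders, and crossover lets that order change without loss. In Levine's simple cellular games there is only one gene, and its borders annihilate when they meet. Whether invasion is decidable for those games, at arbitrary radius, is not settled here.
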